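\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\hub}{\mathrm{h}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{One Controller or Exponentially Many: The Worst-Case Pool Size for Linear-Quadratic Frequency Control with Variable Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One response to variable grid inertia is to switch among a pool of pre-trained frequency controllers. We ask how large the pool must be to stay within a given factor of the optimal controller that knows the inertia. For linearized lossless networks with a fixed distributed integral loop and a quadratic cost, the worst-case answer jumps from one to exponential at an explicit factor, $\alpha^*=(\sqrt{2\kappa+2}-\sqrt{\kappa})^2$. Here $\kappa\ge1$ measures the heterogeneity of the cost weights and damping. One fixed droop law achieves $\alpha^*$ for every network, inertia and initial state, and measurement errors of relative size $\epsilon$ add only $O(\epsilon)$. For every $1\le\alpha<\alpha^*$ and every $\epsilon>0$, there are $n$-bus networks with at most two inertia values per bus on which any pool that guarantees $\alpha$ under such errors has $2^{\Omega(n)}$ members. The members may be arbitrary deterministic causal controllers, including centralized and adaptive ones. For linear time-invariant members, the bound holds even with exact measurements. If $N$ buses have $d$ inertia values each, with $d$ dividing $N$, the worst-case bound is $(d/\Gamma)^N$ for a constant $\Gamma$, while there are only $d^N$ modes.
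\end{abstract}

\section{Introduction}
The inertia of a power grid changes whenever a synchronous machine is connected or disconnected, and a frequency controller usually does not know its present value. A controller tuned for one inertia mode may perform poorly in another. Feng, Cui, Cort\'es and Shi~\cite{feng} therefore train one Neural Proportional-Integral (Neural-PI) controller per mode and select among them online. Their guarantees concern stability. The performance benefit is shown in simulations with three modes.

A grid in which $n$ machines change status independently has $2^n$ modes, so one cannot train a controller for each. The approach scales only if a much smaller pool is nearly as good. This raises two questions. How much is lost by ignoring the inertia? How many controllers are needed to recover part of that loss?

We answer both in the worst case over networks, for the linearized model of~\cite{feng} with a quadratic cost. Each bus has a \emph{price} of dissipating energy, computed from its own cost weights and damping, and the integral loop has a price as well. Let $\kappa$ be the ratio of the largest price to the smallest, and put
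\begin{equation}\label{eq:alpha}
\alpha^*(\kappa)=\big(\sqrt{2\kappa+2}-\sqrt{\kappa}\big)^2 .
\end{equation}
For example, $\alpha^*(2)\approx1.072$ and $\alpha^*(4)\approx1.351$. The contributions are as follows.
\begin{itemize}
\item A pool of size one achieves the factor $\alpha^*$, up to a term that vanishes with the measurement error (Theorem~\ref{thm:one}). The controller is a droop law that uses neither the inertia nor the line parameters.
\item Our main result is that every smaller factor requires an exponentially large pool on some networks (Theorem~\ref{thm:many}). This holds for all deterministic causal controllers that tolerate a fixed, arbitrarily small measurement error. It also holds for linear time-invariant (LTI) controllers of any order and gain with exact measurements. Thus no pool of subexponential size lowers the worst-case factor below $\alpha^*$.
\item Under persistent random disturbances and slowly switching inertia, the droop law remains within $\alpha^*$ of every controller that knows the inertia schedule, up to a constant per switch (Corollary~\ref{cor:switch}).
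\end{itemize}

\subsection{Related Work}
\subsubsection{Frequency control under variable inertia}
The switched linear model appears in~\cite{hidalgo}. Srivastava, Hidalgo-Gonzalez and Cort\'es~\cite{sriv} fit one inertia-independent controller to trajectories of the linear-quadratic regulator (LQR) and prove that a stabilizing fit exists. Kasis, Timotheou and Polycarpou~\cite{kasis} give local stability conditions. Like~\cite{feng}, these works do not bound the loss relative to a controller that knows the inertia.

\subsubsection{Controller pools}
Finite controller coverings were studied in~\cite{cover}, and Fu~\cite{fu} found an exponential covering number for the stabilization of a broad class of plants. In our setting one controller stabilizes every mode, so the obstruction is one of performance. The closest work is that of Preiss and Sukhatme~\cite{preiss}, whose notion of suboptimal covering number we adapt. They determine its order for scalar LQR problems and study the matrix case numerically. Online selection methods take the pool as given, and their identification time or regret grows with its size~\cite{li,sun,nakamura}.

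\subsubsection{Optimality of simple controllers}
That damping feedback is optimal for a matched cost, which is the case $\kappa=1$, is classical inverse optimality~\cite{moylan}. Pates~\cite{pates} derives simple optimal controllers for passive networks, including swing networks, and~\cite{mccurdy} gives conditions for an LQR to be decentralized. Worst-case cost ratios under limited model information were studied in~\cite{langbort}. Table~\ref{tab} summarizes the comparison.

Our proofs use wave variables~\cite{spong}, a $2\times2$ compression as in Wielandt's inequality~\cite{horn}, and first-order averaging. One counting step follows the presampling idea for lower bounds against algorithms with advice~\cite{unruh,coretti}.

\begin{table}[t]
\centering
\caption{Results on controllers for uncertain plants.}\label{tab}
\begin{tabular}{lll}
\toprule
Reference & Guarantee & Pool size\\
\midrule
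\cite{feng} & stability & one per mode\\
\cite{sriv} & stability & one\\
\cite{fu} & stability & exponential\\
\cite{li,sun,nakamura} & regret, identification & given\\
\cite{preiss} & cost ratio, scalar plants & logarithmic\\
This paper & cost ratio, networks & one or exponential\\
\bottomrule
\end{tabular}
\end{table}

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ or operator norm, $\jj$ for the imaginary unit, and $\hat f$ for a Laplace transform. Inner products are linear in the first argument.

\section{Model and Problem Formulation}
\subsection{Power System Model}
Consider a connected lossless network with $n$ buses, incidence matrix $E$, and positive diagonal matrices $B$ (line susceptances), $M$ (inertia), $D$ (damping) and $C=\diag(c_i)$ (control costs). With $\Pi=I-\mathbf 1\mathbf 1^\top/n$, the model of~\cite{feng} is
\begin{equation}\label{eq:nl}
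\begin{aligned}
\dot\delta&=\Pi\omega,\qquad \dot s=-C^{-1}\omega-EE^\top Cks,\\
M\dot\omega&=p-D\omega-EB\sin(E^\top\delta)+ks+v .
\end{aligned}
\end{equation}
As in~\cite{feng}, all controllers share the integral term $ks$, with $k>0$. They differ in the remaining input $v$, which is $-\pi(\omega)$ for a Neural-PI controller.

Assume an equilibrium with all line angle differences in $(-\pi/2,\pi/2)$. It does not depend on $M$. From now on $x=(\delta,\omega,s)$ denotes the deviation from it, with $\mathbf 1^\top\delta=0$. The linearized dynamics are
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot\delta&=\Pi\omega,\qquad \dot s=-C^{-1}\omega-EE^\top Cks,\\
M\dot\omega&=-D\omega-L\delta+ks+v ,
\end{aligned}
\end{equation}
where $L$ is a weighted Laplacian. A load step moves the equilibrium and so appears as an initial state $x_0$. Each bus has a finite set of inertia values, and a \emph{mode} is a choice of one value per bus. The energy in mode $M$ is
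\[
W_M(x)=\omega^\top M\omega+\delta^\top L\delta+ks^\top Cs .
\]

\subsection{Control System Architecture}
A \emph{controller} is a deterministic causal map from a piecewise continuous measurement $y$ of the whole state to a locally square-integrable input $v$. Causal means that $v$ on $[0,t)$ depends only on $y$ on $[0,t)$. A controller may depend on all problem data except the present mode. An \emph{LTI controller} is a finite-dimensional linear system with zero initial state.

A \emph{run} consists of a measurement $y$, the resulting input $v$, and the resulting state $x$. Its error is $e=y-x$. Our only well-posedness assumption is that every run on an interval $[0,T)$, $T\ge0$, extends to $[0,\infty)$ with zero error after $T$.

\subsection{Problem Formulation}
For weights $w_i>0$ and $\lambda_0>0$, the cost is
\begin{equation}\label{eq:cost}
J=\int_0^\infty\Big(\sum_{i=1}^n(w_i\omega_i^2+c_iv_i^2)+2\lambda_0|E^\top Cks|^2\Big)dt .
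\end{equation}
It penalizes frequency deviation, fast control effort, and disagreement of marginal costs. Let $J_M^*(x_0)$ be its minimum over all inputs in mode $M$. This cost differs from that of~\cite{feng}, which uses unsquared frequency norms and the total input $ks+v$.

\begin{definition}[Covering a mode]\label{def:cover}
A run from $x_0$ in mode $M$ is $\epsilon$-accurate if $e(0)=0$ and
\[
\sup_tW_M(e(t))\le\epsilon^2W_M(x_0),\quad
\sum_iw_i\|e_{\omega_i}\|^2\le\epsilon^2J^*_M(x_0).
\]
A controller $(\alpha,\epsilon)$-covers $M$ if, for every $x_0$, every $\epsilon$-accurate run on $[0,\infty)$ has $J\le\alpha J_M^*(x_0)$.
\end{definition}

Errors must therefore be small both in energy and in the norm of the cost, and the initial state is known exactly. These restrictions favor the controller. One controller per mode always suffices, since it can apply the optimal input computed from $y(0)$.

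\begin{remark}[Why measurement errors enter]
{\rm If $\epsilon=0$, a nonlinear controller can make the right side of the frequency equation equal to $|x_0|\mathbf 1$ for a very short time, read $M$ from the response, and then apply the LQR. This covers any finite set of modes for any $\alpha>1$. A lower bound must therefore assume either some error or some structure. We treat both cases.}
\end{remark}

\section{Near-Optimal Controller Design Under All Modes}
\subsection{Controller Structure}
Define the droop law and the bus prices by
\begin{equation}\label{eq:droop}
v_i=-K_i\omega_i,\quad K_i=\sqrt{D_i^2+w_i/c_i}-D_i,\quad \lambda_i=c_iK_i .
\end{equation}
This is the LQR of the isolated bus $M_i\dot\omega_i=-D_i\omega_i+v_i$. Its optimal cost is $\lambda_iM_i\omega_i^2$, which explains the word price. Let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest of $\lambda_0,\dots,\lambda_n$. The \emph{price spread} is $\kappa=\overline\lambda/\underline\lambda$. None of these quantities depends on $M$, $L$ or $k$. Note that $1\le\alpha^*(\kappa)\le\kappa$.

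\subsection{Theoretical Results}
\begin{theorem}[One controller at the threshold]\label{thm:one}
Consider \eqref{eq:lin}--\eqref{eq:cost} on any network with price spread $\kappa$. For every $\epsilon\ge0$, the droop law \eqref{eq:droop}, applied to the measured frequencies, $(\alpha,\epsilon)$-covers every mode with
\[
\alpha=\big(\sqrt{\alpha^*(\kappa)}+\epsilon\sqrt{1+\kappa}\big)^2 .
\]
\end{theorem}
The proof is in Appendix~A. Suppose, for instance, that the $w_i$ are equal, the $D_i$ are equal, the $c_i$ differ by at most a factor of four, and $\lambda_0$ lies in the range of the bus prices. Then $\kappa\le2$. With exact measurements, the droop law costs at most $7.2\%$ more than the centralized optimum for the true inertia.

\section{Limits of Online Switching}
\subsection{Size of the Controller Pool}
Call a pool \emph{$(\alpha,\epsilon)$-adequate} if every mode is either $(\alpha,\epsilon)$-covered by some member or $(\alpha,0)$-covered by some LTI member. This assumes that the right member is selected instantly and at no cost.

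\begin{theorem}[Exponentially many controllers below the threshold]\label{thm:many}
Let $\kappa>1$, $1\le\alpha<\alpha^*(\kappa)$ and $\epsilon>0$. There is a constant $\Gamma=\Gamma(\kappa,\alpha,\epsilon)$ such that the following hold for \eqref{eq:lin}--\eqref{eq:cost}.
\begin{enumerate}
\item[(i)] For every $n\ge\Gamma$, there is an $n$-bus network with price spread $\kappa$ and at most two inertia values per bus on which every $(\alpha,\epsilon)$-adequate pool has at least $2^{n/\Gamma}$ members.
\item[(ii)] For every $d\ge2$ and every positive multiple $N$ of $d$, there is a network with price spread $\kappa$ and at most $\Gamma N$ buses, of which $N$ have $d$ inertia values and the others have one, on which every $(\alpha,\epsilon)$-adequate pool has at least $(d/\Gamma)^N$ members.
\end{enumerate}
In both cases, the ratios between the inertia values of each bus can be taken arbitrarily close to one.
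\end{theorem}

Pools of size $2^n$ and $d^N$, respectively, always suffice. The worst-case pool size in (i) is therefore $2^{\Theta(n)}$. In (ii), naming the right controller takes $N\log_2d-O(N)$ bits, while naming the mode takes $N\log_2d$.

A deterministic switching algorithm, together with its own pool, is itself one controller in our sense. What it has stored before a disturbance acts as an index into a pool of such controllers. Hence, on the networks in (i), any such algorithm that guarantees $\alpha<\alpha^*$ under $\epsilon$-accurate measurements must hold $\Omega(n)$ bits about the present mode before the disturbance occurs. Identification during the transient cannot replace this information.

We outline the proof, which occupies Appendices~B--E. A wave travels along a chain of buses with a cheap end, an expensive end, and a partial reflector between them. To beat $\alpha^*$, a controller must launch a second wave from the cheap end, long before the first could arrive there, so that the two interfere. The network has many chains with different resonant frequencies. The inertia of a variable bus decides which chain, if any, has that bus as its cheap end. The controller must therefore drive the right bus before it can observe which one it is, and it can afford only a bounded number of guesses per chain.

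\begin{remark}[Scope]
{\rm The networks in Theorem~\ref{thm:many} are stiff and lightly damped, and $\Gamma$ is large. The theorem rules out a general guarantee for small pools. It does not say that switching is useless on a particular grid. It also does not conflict with the simulations of~\cite{feng}, which use another cost, discrete time steps, and saturation.}
\end{remark}

\subsection{Performance Guarantees for the Switching System}
Let the mode follow a deterministic signal $q(t)$ with $N_q(T,t)\le N_o+(T-t)/\tau_a$ switches in each interval $[t,T)$. Add to the state equation a disturbance $\Sigma_{q(t)}\,d\mathcal N$, where $\mathcal N$ is a zero-mean L\'evy process with identity covariance. This includes white load noise and random load steps. Write $J_T$ for the cost on $[0,T]$.

\begin{corollary}[Switching inertia]\label{cor:switch}
Fix a network and a finite set of modes. There is $\tau_a^*$ such that, if $\tau_a\ge\tau_a^*$, the droop law with exact measurements satisfies
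\[
\mathbb E J_T(\mathrm{droop})\le\alpha^*(\kappa)\,\mathbb E J_T(v)+\Gamma'\big(1+N_q(T,0)\big)
\]
for all $T$ and all nonanticipative inputs $v$, including those that know the whole signal $q$. The constant $\Gamma'$ depends only on the problem data, the matrices $\Sigma_q$, $N_o$ and $x_0$.
\end{corollary}
The proof is in Appendix~F.

\section{Conclusions}
For linearized lossless grids with quadratic cost, the worst-case pool size changes from one to exponential at the factor $\alpha^*(\kappa)$. A fixed droop law attains this factor, up to the effect of measurement errors. On the worst networks, any fixed improvement requires a number of bits about the inertia that is linear in the network size, both for LTI controllers and for adaptive controllers with slightly inexact measurements. It remains open to find classes of grids on which small pools do help, and to determine the corresponding threshold for large disturbances, saturated inputs, and nonquadratic costs.

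\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:one}}
Scale the cost so that $\underline\lambda=1$. Put $\bar D_i=D_i+K_i$ and define the waves
\[
a_i=\frac{v_i+K_i\omega_i}{\sqrt{2\bar D_i}},\quad b_i=\sqrt{2\bar D_i}\,\omega_i-a_i,\quad b_0=\sqrt2E^\top Cks .
\]
Then $b_i^2-a_i^2=2D_i\omega_i^2-2\omega_iv_i$. Using $w_i=c_iK_i^2+2\lambda_iD_i$, we obtain
\begin{equation}\label{eq:waves}
\dot W_M=|a|^2-|b|^2,\quad
J=\sum_{i\ge1}\mu_i\|a_i\|^2+\sum_{i\ge0}\lambda_i\|b_i\|^2,
\end{equation}
where $\mu_i=2c_i\bar D_i-\lambda_i\ge\lambda_i$.

The droop law is $a=0$, and it is exponentially stable by LaSalle's principle. Indeed, $b\equiv0$ gives $\omega=0$, $Cs\in\operatorname{span}\mathbf 1$ and $ks=L\delta$, so $x=0$. Hence $x(t)\to0$ for every $a\in L^2$, and
\begin{equation}\label{eq:balance}
\|b\|^2=W_M(x_0)+\|a\|^2 .
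\end{equation}
Writing $J^{\rm d}$ for the cost of the droop law without errors, we get
\begin{equation}\label{eq:crude}
W_M(x_0)\le J_M^*(x_0)\le J^{\rm d}\le\kappa W_M(x_0).
\end{equation}

Split $b=b^0+b^1$ into the responses to $x_0$ and to $a$. Applying \eqref{eq:balance} to each part and to their sum gives $\|b^1\|=\|a\|$ and $\langle b^0,b^1\rangle=0$. Let $\Lambda$ be multiplication by the prices. Then $J^{\rm d}=\langle b^0,\Lambda b^0\rangle$ and $J\ge\|b^1\|^2+\langle b,\Lambda b\rangle$.

We may assume $\|b^0\|=1$ and $\tau=\|b^1\|>0$. In the orthonormal basis $b^0,b^1/\tau$, the compression of $\Lambda$ has diagonal entries $\beta=J^{\rm d}$ and $\beta'$, off-diagonal entry $\beta''$, and spectrum in $[1,\kappa]$. Thus
\begin{gather*}
J\ge\beta+2\tau\beta''+\tau^2(\beta'+1)\ge\beta-\frac{\beta''^2}{\beta'+1},\\
\beta''^2\le\min\{(\beta-1)(\beta'-1),\,(\kappa-\beta)(\kappa-\beta')\}.
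\end{gather*}
After division by $\beta'+1$, the first bound is nondecreasing in $\beta'$ and the second is nonincreasing. They agree at $\beta'=\kappa+1-\beta$. Therefore
\begin{equation}\label{eq:min}
J\ge\beta-\frac{(\beta-1)(\kappa-\beta)}{\kappa+2-\beta}=\frac{\kappa+\beta}{\kappa+2-\beta},
\end{equation}
and
\[
\frac{J^{\rm d}}J\le3\kappa+2-(\kappa+\beta)-\frac{2\kappa(\kappa+1)}{\kappa+\beta}\le\alpha^*(\kappa).
\]
The last inequality is an equality at
\begin{equation}\label{eq:beta}
\beta_*=\sqrt{2\kappa(\kappa+1)}-\kappa\in[1,(\kappa+1)/2].
\end{equation}

With errors, $a_i=-K_ie_{\omega_i}/\sqrt{2\bar D_i}$, so $\mu_ia_i^2\le w_ie_{\omega_i}^2$. The response to $a$ alone costs at most $(1+\kappa)\sum_i\mu_i\|a_i\|^2\le(1+\kappa)\epsilon^2J_M^*(x_0)$. The triangle inequality for $\sqrt J$ completes the proof.\hfill$\square$

\subsection{A Chain That Requires Early Action}
Fix $\kappa>1$ and $1\le\alpha<\alpha^*$. Choose $\theta\in[0,\pi/4]$ with $\cos^2\theta+\kappa\sin^2\theta=\beta_*$. Let $m$ be a large multiple of $4$ and put $T=m/10$. On the sites $l=-m,\dots,2m$, consider the complex system
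\begin{equation}\label{eq:chain}
\dot\psi=\jj H\psi+f,\quad
\mathcal J=\sum_l\ell_l\Big(\gamma_l\|\psi_l\|^2+\frac{\|f_l\|^2}{\gamma_l}\Big).
\end{equation}
The nonzero entries of $H$ are $H_{l,l\pm1}=-1/2$ and $H_{00}=\tan\theta$, so $\|H\|\le2$. The site prices are $\ell_{2m}=\kappa$ and $\ell_l=1$ otherwise. The weights are $\gamma_{-m}=\gamma_{2m}=1/2$, $\gamma_0=1/m$, and $\gamma_l=m^{-9/2}$ at the remaining sites, which we call bulk sites.

Let $V(\psi^0)$ be the infimum of $\mathcal J$ from $\psi^0$. A trajectory is \emph{$\alpha$-optimal} if $\mathcal J\le\alpha V(\psi(0))$. Fix smooth functions $\varphi,\chi$ of unit $L^2$ norm, with compact supports in $(1,1.1)$ and $(-1,-1/2)$, respectively. Define
\begin{align*}
\psi^\inn_l&=m^{-1/2}\,\jj^{l}\varphi(l/m),\\
\psi^\out_l&=m^{-1/2}(-\jj)^{|l|}\chi(l/m).
\end{align*}
Both vectors vanish at site $-m$, and their norms tend to one.

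\begin{lemma}[Finite propagation speed]\label{lem:speed}
Let $\psi$ solve \eqref{eq:chain} on $[0,T]$ with $\psi(0)\in\{0,\psi^\inn\}$. Let $\psi'$ solve the same problem with site $-m$ deleted, and put $\psi'_{-m}=0$. Then, with norms taken on $[0,T]$ and an absolute implied constant,
\begin{multline*}
\sup_{[0,T]}|\psi-\psi'|^2\le2T\|f_{-m}\|^2\\
+O(m^{-3/2})\Big(|\psi(0)|^2+\sum_{l\ne-m}\|f_l\|^2/\gamma_l\Big).
\end{multline*}
\end{lemma}
\begin{proof}
Let $A^2$ be the last bracket. For $t\le T$, the entries of the propagator between site $-m+1$ and sites $l\ge0$ are at most $\sum_{i\ge m-1}(m/5)^i/i!$, which is exponentially small in $m$. The propagator is unitary, so the bulk inputs contribute at most $\sqrt T\,m^{-9/4}A$ to $|\psi'|$. Hence $|\psi'_{-m+1}|=O(m^{-7/4})A$. The difference $\psi-\psi'$ solves \eqref{eq:chain} from zero, with the single input $f_{-m}-\frac\jj2\psi'_{-m+1}$ at site $-m$. Its norm is at most the integral of the modulus of this input, which gives the claim.
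\end{proof}

Given trajectories $(\psi,f)$ from $\psi^\inn$ and $(\psi^\dagger,f^\dagger)$ from $\psi^\out$, define
\begin{equation}\label{eq:wr}
\mathcal W=\hat f_{-m}\hat\psi^\dagger_{-m}-\hat f^\dagger_{-m}\hat\psi_{-m}.
\end{equation}
This function vanishes if site $-m$ uses the same local LTI feedback in both trajectories. Put $\zeta_0=14\kappa^2$.

\begin{lemma}[Early, nonlocal action is necessary]\label{lem:early}
For all sufficiently large $m$:
\begin{enumerate}
\item[(a)] every $\alpha$-optimal trajectory from $\psi^\inn$ has $\|f_{-m}\|_{L^2(0,T)}>m^{-2}$;
\item[(b)] there is $\eta_m>0$ such that $\int_{\zeta_0}^{\zeta_0+1}|\mathcal W|^2d\zeta\ge\eta_m$ for every pair of $\alpha$-optimal trajectories from $\psi^\inn$ and $\psi^\out$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Waves.} Put $a_l=(\gamma_l\psi_l+f_l)/\sqrt{2\gamma_l}$ and $b_l=(\gamma_l\psi_l-f_l)/\sqrt{2\gamma_l}$. Then $\mathcal J=\sum_l\ell_l(\|a_l\|^2+\|b_l\|^2)$. Finite-cost trajectories tend to zero. Differentiating $\langle\psi,\tilde\psi\rangle$ for two of them gives
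\begin{equation}\label{eq:polar}
\langle b,\tilde b\rangle=\langle\psi(0),\tilde\psi(0)\rangle+\langle a,\tilde a\rangle .
\end{equation}
The choice $a=0$ shows that $V(\psi^0)\le\kappa|\psi^0|^2$. Label the ends $-m$ and $2m$ by $i=1$ and $i=2$. Denote the rescaled end waves $m^{1/2}a(mt)$ and $m^{1/2}b(mt)$ by $\bar a_i(t)$ and $\bar b_i(t)$. This rescaling preserves norms.

\emph{Test trajectories.} Let
\[
U=e^{\jj\theta}\begin{bmatrix}\jj\sin\theta&\cos\theta\\ \cos\theta&\jj\sin\theta\end{bmatrix},
\]
a unitary matrix. For $G\in C_c^\infty(\mathbb R;\mathbb C^2)$, set
\[
\sqrt m\,\tilde\psi_l(t)=\jj^{|l|}G_i\Big(\frac{t+|l|}m\Big)+(-\jj)^{|l|}(UG)_i\Big(\frac{t-|l|}m\Big),
\]
with $i=1$ for $l\le0$ and $i=2$ for $l\ge0$. At $l=0$, both formulas give $e^{\jj\theta}\cos\theta\,(G_1+G_2)$. Define $\tilde f$ by \eqref{eq:chain}. The trajectory vanishes after time $O(m)$.

At a bulk site, $\tilde f_l$ is the error of a centered difference, so $\tilde f_l=O(m^{-7/2})$. At site $0$, the leading terms cancel because $(\jj+\tan\theta)e^{\jj\theta}\cos\theta=\jj$, so $\tilde f_0=O(m^{-3/2})$. The total cost at all these sites is $O(m^{-1/2})$. At an end, $\tilde f$ replaces the missing neighbor. Up to $O(m^{-3/2})$, it equals half the first term of $\tilde\psi$ minus half the second. Hence the rescaled end waves converge in $L^2(0,\infty)$:
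\begin{equation}\label{eq:test}
\bar{\tilde a}_i\to G_i(\cdot+i),\qquad \bar{\tilde b}_i\to(UG)_i(\cdot-i).
\end{equation}

\emph{The optimal cost.} For real $\tau$, the choice $G=(\jj\tau\varphi,\varphi)$ starts at $\psi^\inn$. Its cost tends to
\[
\tau^2+(\cos\theta-\tau\sin\theta)^2+\kappa(\sin\theta+\tau\cos\theta)^2 .
\]
The minimum over $\tau$ is the right side of \eqref{eq:min} at $\beta_*$, which is $\beta_*/\alpha^*$. Thus $\limsup V(\psi^\inn)\le\beta_*/\alpha^*$.

\emph{Late action fails.} Take $\alpha$-optimal trajectories from $\psi^\inn$ along a sequence $m\to\infty$. Pass to a subsequence, and let $\bar a_i,\bar b_i$ now denote weak limits. We claim that
\begin{equation}\label{eq:claim}
\bar a_1\text{ is not zero on }(0,0.1).
\end{equation}
If it were, \eqref{eq:polar} and \eqref{eq:test} with $G=\varphi\,U^*e_i$ would give $\langle\bar b_i,\varphi(\cdot-i)\rangle=U_{i2}$. Then $\liminf\mathcal J\ge\cos^2\theta+\kappa\sin^2\theta=\beta_*$. This contradicts $\limsup\mathcal J\le\alpha\beta_*/\alpha^*$.

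\emph{Proof of (a).} Suppose (a) fails along a sequence. Lemma~\ref{lem:speed} gives $\int_0^T|\psi_{-m}|^2=O(m^{-1/2})$. Hence $a_{-m}\to0$ in $L^2(0,T)$, contradicting \eqref{eq:claim}.

\emph{Proof of (b).} We have $\mathcal W=\hat a_{-m}\hat b^\dagger_{-m}-\hat a^\dagger_{-m}\hat b_{-m}$. Suppose $\mathcal W\equiv0$ for some pair along a sequence $m\to\infty$. Weak convergence implies pointwise convergence of Laplace transforms, so
\[
\bar a_1*\bar b_1^\dagger=\bar a_1^\dagger*\bar b_1 .
\]
Apply \eqref{eq:polar} with $G=\chi'U^*e_1$, where $\chi'\in C_c^\infty(-1,0)$. The test trajectory starts on the sites $l<0$, and its incoming waves tend to zero. It follows that $\bar b_1=0$ on $(0,1)$. Taking $\chi'=\chi$ gives $\langle\bar b_1^\dagger,\chi(\cdot-1)\rangle=1$, so $\inf\operatorname{supp}\bar b_1^\dagger\le1/2$.

Titchmarsh's theorem~\cite{titch} states that $\inf\operatorname{supp}$ is additive under convolution of locally integrable functions on $[0,\infty)$. Hence $\bar a_1=0$ on $(0,1/2)$, contradicting \eqref{eq:claim}.

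Thus, for large $m$, the analytic function $\mathcal W$ is never identically zero. For fixed $m$, the $\alpha$-optimal pairs form a bounded closed convex set in $L^2$, which is weakly compact. The integral in (b) is positive and weakly continuous on this set, so it has a positive minimum.
\end{proof}

\subsection{The Network and the Proof of Theorem~\ref{thm:many}}
Fix $m$ and integers $N\ge Q\ge1$. The network has $Q$ \emph{chains}, each a copy of the sites $-m+1,\dots,2m$. It also has $N$ \emph{variable buses}, each a copy of site $-m$, and one \emph{hub} $\hub$. On the buses other than the hub, let $\mathsf H$ be the symmetric matrix that agrees with $H$ within each chain, equals $-1/2$ between every variable bus and site $-m+1$ of every chain, and is zero elsewhere.

For a large parameter $\nu$, put $\Omega=\nu^{Q+1}$ and $\Omega_r=\Omega+\nu^r$ for $r=0,\dots,Q$. Take $p=0$, and let $L$ be the Laplacian whose submatrix without the hub is
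\[
\tfrac12\Omega^2I+\Omega\mathsf H .
\]
For large $\nu$ this defines a connected network with positive susceptances.

A bus is at \emph{level} $r$ if its inertia is $\Omega^2/(2\Omega_r^2)$. All these values tend to $1/2$. The buses of chain $r\in\{1,\dots,Q\}$ are always at level $r$. An \emph{assignment} is a map $\sigma$ from variable buses to levels that takes each value $r\ge1$ exactly once. The remaining variable buses are at level $0$.

Each bus other than the hub has the price $\lambda_l=\ell_l$ of its site and $c_l=\ell_l/\gamma_l$. The hub has $M_\hub=\Omega^6$, $c_\hub=1/M_\hub$ and price $1$. The integral loop has price $1$. Finally, $D_l=k=1/\nu$ and $w_l=2\lambda_lD_l+\lambda_l^2/c_l$ at every bus. These weights produce the stated prices, so the spread is $\kappa$.

\begin{proposition}\label{prop}
There are integers $m,R$, depending only on $(\kappa,\alpha,\epsilon)$, such that for all $N\ge Q\ge1$ and all sufficiently large $\nu$:
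\begin{enumerate}
\item[(a)] no controller $(\alpha,\epsilon)$-covers more than $R^Q$ assignments;
\item[(b)] no LTI controller $(\alpha,0)$-covers more than $R^Q$ assignments.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
For (i), let $Q=\lfloor(n-1)/(3m+2R)\rfloor$. For each $r\ge1$, give a separate group of $2R$ variable buses the two levels $0$ and $r$. Add variable buses fixed at level $0$ until there are $n$ buses. The modes include $(2R)^Q$ assignments, so an adequate pool has at least $2^Q$ members.

For (ii), let $Q=N$. Partition the variable buses and the levels $1,\dots,N$ into matching groups of size $d$, and give each bus the $d$ levels of its group. The modes include $(d!)^{N/d}\ge(d/3)^N$ assignments, so an adequate pool has at least $(d/(3R))^N$ members. The last assertion of the theorem follows by increasing $\nu$.
\end{proof}

To prove the proposition we relate the network to \eqref{eq:chain}. For a bus $l$ at level $r$, put $\vartheta_l=\delta_l-\delta_\hub$ and define its envelope $Z_l$ by
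\begin{equation}\label{eq:env}
\omega_l+\jj\Omega_r\vartheta_l=2Z_le^{\jj\Omega_rt}.
\end{equation}
As $\nu\to\infty$,
\begin{equation}\label{eq:energy}
W_M=(2+o(1))|Z|^2+M_\hub\omega_\hub^2+ks^\top Cs .
\end{equation}
For $\psi^0\in\{\psi^\inn,\psi^\out\}$, let $x^r(\psi^0)$ be the initial state with $Z=\psi^0$ on chain $r$, $Z=0$ elsewhere, $\omega_\hub=0$ and $s=0$. It does not depend on the assignment.

\begin{lemma}[Averaging]\label{lem:avg}
Fix an assignment. Along a sequence $\nu\to\infty$, start at $x^r(\psi^0)$ and apply inputs with $\sum_lc_l\|v_l\|^2$ bounded. Pass to a subsequence on which $e^{-\jj\Omega_{r'}t}v_l\rightharpoonup f_{l,r'}$ for all $l\ne\hub$ and all levels $r'$.
\begin{enumerate}
\item[(a)] Uniformly on bounded intervals, $Z\to\psi$, $ks^\top Cs\to0$, and $M_\hub^{1/2}\omega_\hub-M_\hub^{-1/2}\int_0^tv_\hub\to0$. Each chain $r'$, together with the variable bus at level $r'$, solves \eqref{eq:chain} with inputs $f_{l,r'}$. A bus at level $0$ solves $\dot\psi_i=f_{i,0}$.
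\item[(b)] $2\sum_{l,r'}c_l\|f_{l,r'}\|^2\le\liminf\sum_lc_l\|v_l\|^2$.
\item[(c)] If each input has $J\le\alpha J_M^*$, then the limit on chain $r$ and its variable bus is $\alpha$-optimal from $\psi^0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\dot W_M\le2\sqrt{W_M}\,|M^{-1/2}v|$, the energy is bounded on bounded intervals. The quantity $(ks^\top Cs)^{1/2}$ grows at rate at most $\sqrt k|C^{-1/2}\omega|=o(1)$. The line flow into the hub is $O(\Omega)=o(M_\hub^{1/2})$. This proves the assertions on $s$ and the hub.

Write $\Omega_{(l)}$ for the frequency of the level of bus $l$. Differentiating \eqref{eq:env} gives, up to a term that tends to zero locally in $L^2$,
\begin{multline*}
\dot Z_l=e^{-\jj\Omega_{(l)}t}v_l+\jj\sum_{l'}\mathsf H_{ll'}\Big(Z_{l'}e^{\jj(\Omega_{(l')}-\Omega_{(l)})t}\\
-\overline{Z_{l'}}e^{-\jj(\Omega_{(l')}+\Omega_{(l)})t}\Big).
\end{multline*}
Thus $Z$ is bounded and equicontinuous on bounded intervals. The gaps between distinct frequencies diverge, so the oscillating terms vanish in any uniform limit by the Riemann--Lebesgue lemma. The limit equation has a unique solution, which proves (a).

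Part (b) follows by expanding $\|v_l-\sum_{r'}2\Re(f_{l,r'}e^{\jj\Omega_{r'}t})\|^2\ge0$.

By (a) and (b), $\liminf J\ge2\mathcal J$. Conversely, take any finite-cost trajectory $(\psi,f)$ of \eqref{eq:chain} from $\psi^0$. Apply $2\Re(fe^{\jj\Omega_rt})$ at the buses of level $r$ until a time $t_1$, and then use the droop law. By (a), \eqref{eq:crude} and \eqref{eq:energy}, the cost is at most $2\mathcal J+2\kappa|\psi(t_1)|^2+o(1)$. Letting $t_1\to\infty$ gives $\limsup J_M^*\le2V(\psi^0)$, and (c) follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}(a)}
Put $\Gamma_0=3\kappa^2$ and $\varrho=m^{-4}/\Gamma_0$, and let $R\ge\varrho^{-2}$. The value of $m$ is fixed in Step~3, and is large enough for Lemma~\ref{lem:early}. Suppose that, along a sequence $\nu\to\infty$, some controller covers a set $\mathcal C$ of more than $R^Q$ assignments. The controller may depend on $\nu$, but we may assume that $\mathcal C$ does not.

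\emph{Step 1: a family in which each fact is sure or rare.} Consider the events $\mathcal A_{i,r}=\{\sigma(i)=r\}$ for $r\ge1$, and $\mathcal A_i=\{\sigma(i)\ne0\}$. Each assignment satisfies exactly $2Q$ of them. While some event has relative frequency in $(\varrho,1)$ in the current family, restrict the family to that event. The chosen events are distinct and hold in every surviving assignment, so there are at most $2Q$ steps.

The final family $\mathcal C'$ has at least $\varrho^{2Q}|\mathcal C|>1$ members. In it, each event is either \emph{sure} or \emph{rare}, the latter meaning frequency at most $\varrho$. Call chain $r$ \emph{settled} if some $\mathcal A_{i,r}$ is sure. Since $|\mathcal C'|>1$, some chain $r_0$ is unsettled. Take $x_0=x^{r_0}(\psi^\inn)$. For large $m$ and $\nu$, \eqref{eq:crude} and \eqref{eq:energy} give, in every assignment,
\begin{equation}\label{eq:size}
1\le W_M(x_0)\le J_M^*(x_0),\qquad\alpha J_M^*(x_0)<\Gamma_0 .
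\end{equation}

\emph{Step 2: a measurement common to the family.} Given $v$, define surrogate envelopes, starting from those of $x_0$, as follows.
\begin{itemize}
\item A settled chain $r$ and its variable bus solve \eqref{eq:chain} with inputs $e^{-\jj\Omega_rt}v_l$.
\item An unsettled chain solves the same equation with site $-m$ deleted.
\item A variable bus with $\mathcal A_i$ rare is treated as being at level $0$, and its envelope is the integral of $e^{-\jj\Omega_0t}v_i$.
\item Every other variable bus has envelope zero.
\end{itemize}
Give the surrogate $s=0$ and $\omega_\hub=M_\hub^{-1}\int_0^tv_\hub$. Hold the envelopes and $\omega_\hub$ at their values at the last multiple of $1/\nu$, and let $y(t)$ be the state obtained from them through \eqref{eq:env}.

Because of the hold, feeding $y$ to the controller defines $y$ and $v$ recursively, and $y(0)=x_0$. Let $T_\nu$ be the smaller of $T$ and the first time at which $\int\sum_lc_lv_l^2$ reaches $\Gamma_0$. For the next step, set $v=0$ after $T_\nu$, and pass to the weak limits $f_{l,r}$ of Lemma~\ref{lem:avg}.

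\emph{Step 3: the measurement is accurate in some assignment.} For $\sigma\in\mathcal C'$, let
\[
\rho(\sigma)=\sum_{\mathcal A_{i,r}\ni\sigma\text{ rare}}\|f_{i,r}\|^2+\sum_{\mathcal A_i\ni\sigma\text{ rare}}\|f_{i,0}\|^2 .
\]
By Lemma~\ref{lem:avg}(b), the mean of $\rho$ over $\mathcal C'$ is at most $\varrho\Gamma_0$. Fix $\sigma$ with $\rho(\sigma)\le m^{-4}$. Let $x$ be the true response to $v$ in this assignment, and put $e=y-x$ on $[0,T_\nu)$.

The surrogate envelopes and $M_\hub^{1/2}\omega_\hub$ are equicontinuous, so the hold contributes $o(1)$ to the error energy. By Lemma~\ref{lem:avg}(a), so do the hub, the integrators, and the settled chains with their buses. The same holds for a bus with $\sigma(i)=0$, because $\mathcal A_i$ is then not sure and hence rare.

There remain the unsettled chains $r$, each with its bus $i=\sigma^{-1}(r)$. Here $\mathcal A_{i,r}$ is rare. In the limit, Lemma~\ref{lem:speed} bounds the error on the chain together with the true envelope at $i$. The surrogate envelope at $i$ is zero if $\mathcal A_i$ is sure, and otherwise has limiting squared modulus at most $T\|f_{i,0}\|^2$. Summing over these chains and using Lemma~\ref{lem:avg}(b) gives
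\begin{align*}
\limsup_\nu\sup_{t<T_\nu}W_M(e)&=O\big(T\rho(\sigma)+m^{-3/2}(1+\Gamma_0)\big)\\
&=O(m^{-3/2}).
\end{align*}
The last implied constant depends only on $\kappa$, and in particular not on $N$ or $Q$. Since $w_l\le2\kappa M_l$ for large $\nu$, we also have $\limsup_\nu\sum_lw_l\|e_{\omega_l}\|^2=O(m^{-1/2})$. Fix $m$ so large that both bounds are less than $\epsilon^2$. By \eqref{eq:size}, the run on $[0,T_\nu)$ is $\epsilon$-accurate in assignment $\sigma$ for large $\nu$.

\emph{Step 4: contradiction.} Extend this run with zero error after $T_\nu$. Since $\sigma$ is covered, its cost is at most $\alpha J_M^*(x_0)<\Gamma_0$. Hence $T_\nu=T$. By Lemma~\ref{lem:avg}(c), a subsequence converges on chain $r_0$ and its bus to an $\alpha$-optimal trajectory from $\psi^\inn$. Since $r_0$ is unsettled, this trajectory has $\|f_{-m}\|^2_{L^2(0,T)}\le\rho(\sigma)\le m^{-4}$. This contradicts Lemma~\ref{lem:early}(a).\hfill$\square$

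\subsection{Proof of Proposition~\ref{prop}(b)}
Keep $m$ as above. Constants $\Gamma_1,\Gamma_2,\dots$ depend only on $m$ and $\kappa$. Terms $o(1)$ refer to $\nu\to\infty$ with everything else fixed. Suppose that, along a sequence, some LTI controller covers more than $R^Q$ assignments.

\emph{Step 1: assignments that differ at one level.} Encode an assignment as the word $(\sigma^{-1}(Q),\dots,\sigma^{-1}(1))$. The tree of covered words has a vertex with more than $R$ children. So there are a level $r$ and covered assignments $\sigma_1,\dots,\sigma_R$ that agree at all levels above $r$ and put distinct buses at level $r$. Label these buses so that $\sigma_i(i)=r$. We may assume that these choices do not depend on $\nu$. Let $\mathcal I$ be chain $r$, let $\mathcal S=\{1,\dots,R\}\cup\mathcal I$, and let $\mathcal O$ be the set of all other buses.

From now on, replace $\omega_\hub$ and $v_\hub$ by $M_\hub^{1/2}\omega_\hub$ and $M_\hub^{-1/2}v_\hub$. All input weights are then at least one. For $s(0)=0$, eliminating $\delta$ and $s$ gives the plant and controller equations
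\begin{equation}\label{eq:lap}
Y_i(z)\hat\omega=\hat v+\iota,\qquad \hat v=-F(z)\hat\omega+g .
\end{equation}
Before the hub is rescaled, $\iota=M\omega(0)-L\delta(0)/z$ and
\[
Y_i=zM+D+L/z+k(zI+kEE^\top C)^{-1}C^{-1},
\]
with $M$ the inertia of $\sigma_i$. The rational functions $F$ and $g$ do not depend on $i$, and $g=0$ if $\delta(0)=0$.

Evaluate at $z=\jj\Omega_r+\zeta$ with $\zeta\in[\zeta_0,\zeta_0+1]$. Then $Y_i=\Delta_i-\jj\mathsf H+o(1)$, where $\mathsf H$ is extended by zero at the hub and only the diagonal matrix $\Delta_i$ depends on $i$. The entry of $\Delta_i$ is $z$ at the hub, and at a bus of level $r'$ it is
\begin{equation}\label{eq:diag}
(1+o(1))\big(\zeta+\jj(\nu^r-\nu^{r'})\big).
\end{equation}

\emph{Step 2: covering bounds the gain.} For initial states with only $\omega(0)$ nonzero, write $\hat v=\Phi\iota$. Covering and \eqref{eq:crude} give $\|v\|^2\le3\kappa^2|\iota|^2$. This also holds for complex $\iota$, by taking real and imaginary parts. Since $|\hat v(z)|\le\|v\|/\sqrt{2\zeta}$, we get $\|\Phi(z)\|\le1/3$. By \eqref{eq:lap}, $F=-\Phi(I+\Phi)^{-1}Y_i$. So $F$ has no pole at $z$, and
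\begin{equation}\label{eq:gain}
|Fu|\le\tfrac12|Y_iu|\quad\text{for all }u\in\mathbb C^n,\ i=1,\dots,R .
\end{equation}

\emph{Step 3: the buses in $\mathcal O$ do not distinguish the assignments.} A bus in $\mathcal O$ either has the same inertia in all $\sigma_i$ or has a level below $r$ in all of them. By \eqref{eq:diag}, its entries in $\Delta_1,\dots,\Delta_R$ diverge and have ratios tending to one. Use the coordinates $\xi=(u_{\mathcal S},(Y_1u)_{\mathcal O})$, which do not depend on $i$. Then $(\Delta_1u)_{\mathcal O}=O(|\xi|)$ and $u_{\mathcal O}=o(|\xi|)$, so
\begin{equation}\label{eq:block}
Y_iu=\big((Y_i)_{\mathcal{SS}}\,\xi_{\mathcal S},\ \xi_{\mathcal O}\big)+o(|\xi|).
\end{equation}

Write $Fu=F_{\mathcal S}\xi_{\mathcal S}+F_{\mathcal O}\xi_{\mathcal O}$. By \eqref{eq:gain} and \eqref{eq:block}, $\|F_{\mathcal O}\|\le\frac12+o(1)$. Using assignment $\sigma_i$ gives $|F_{\mathcal S}e_i|\le\Gamma_1$ for each $i\le R$.

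Next take a unit vector $\xi_{\mathcal I}$, and set $\xi_1=0$ and $\xi_{\mathcal O}=0$. The entries of $\Delta_1$ at buses $2,\dots,R$ diverge. We can therefore choose $\xi_2,\dots,\xi_R=o(1)$ so that these rows of $Y_1u$ are $o(1)$. The other rows have total norm at most $\zeta+2+o(1)$. Since the columns $F_{\mathcal S}e_i$ are bounded, \eqref{eq:gain} shows that the columns of $F_{\mathcal S}$ indexed by $\mathcal I$ form a matrix of norm at most $\Gamma_2$.

\emph{Step 4: some bus receives almost no nonlocal signal.} Start at $x^r(\psi^\inn)$ or $x^r(\psi^\out)$ in assignment $\sigma_i$. The cost is bounded, so $|\hat v|+|\hat\omega|\le\Gamma_3$. Also $\iota_{\mathcal O}=o(1)$. For $u=\hat\omega$, equations \eqref{eq:lap} and \eqref{eq:block} give $\xi_{\mathcal O}=\hat v_{\mathcal O}+o(1)$, and hence
\[
\hat v+F_{\mathcal O}\hat v_{\mathcal O}=-F_{\mathcal S}\hat\omega_{\mathcal S}+g+o(1).
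\]
The operator on the left has an inverse of norm at most $3$. Thus
\[
\hat v=-\tilde F\hat\omega_{\mathcal S}+\tilde g+o(1),
\]
where $\tilde F$ and $\tilde g$ do not depend on $i$, and every column of $\tilde F$ has norm at most $\Gamma_4$. By Lemma~\ref{lem:avg}(a), $\hat\omega_{i'}=o(1)$ for $i'\le R$, $i'\ne i$. It follows that $|\tilde g|\le\Gamma_5$. Row $i$ in assignment $\sigma_i$ reads
\[
\hat v_i=-\tilde F_{ii}\hat\omega_i+h_i+o(1),\qquad |h_i|\le\Gamma_3|\tilde F_{i\mathcal I}|+|\tilde g_i| .
\]
Since $\mathcal I$ has $3m$ elements, $\sum_{i\le R}|h_i|^2\le\Gamma_6$.

Now form $\hat v_i\hat\omega_i^\dagger-\hat v_i^\dagger\hat\omega_i$ from the two initial states. The terms containing $\tilde F_{ii}$ cancel. By Lemma~\ref{lem:avg}, along one subsequence and for every $\zeta$, this expression converges to the function $\mathcal W_i(\zeta)$ in \eqref{eq:wr} of a pair of $\alpha$-optimal trajectories. Therefore $\sum_{i\le R}|\mathcal W_i(\zeta)|^2\le\Gamma_7$ on $[\zeta_0,\zeta_0+1]$. Integrating and applying Lemma~\ref{lem:early}(b) gives $R\eta_m\le\Gamma_7$. Any integer $R>\max\{\Gamma_7/\eta_m,\varrho^{-2}\}$ therefore satisfies both parts of the proposition.\hfill$\square$

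\subsection{Proof of Corollary~\ref{cor:switch}}
Let $X_q^{\rm d}$ and $X_q^*$ be the matrices of the droop cost and the optimal cost in mode $q$. Theorem~\ref{thm:one} gives $X_q^{\rm d}\preceq\alpha^*X_q^*$.

A finite family of Hurwitz matrices is uniformly exponentially stable under a sufficiently large average dwell time~\cite{hespanha}. Hence $\mathbb E|x(t)|^2$ is bounded under the droop law. It\^o's formula for $x^\top X_q^{\rm d}x$ on each interval of constant mode gives
\[
\mathbb EJ_T(\mathrm{droop})\le\int_0^T\!\operatorname{tr}(\Sigma_q^\top X_q^{\rm d}\Sigma_q)\,dt+O\big(1+N_q(T,0)\big).
\]

Let $X_q(t)$ be the optimal cost matrix for horizon $t$ with zero terminal cost. By completion of squares, any nonanticipative input has expected cost at least $\int_0^\tau\operatorname{tr}(\Sigma_q^\top X_q(t)\Sigma_q)\,dt$ on an interval of length $\tau$ in mode $q$. For a stabilizable and detectable system, $X_q(t)\to X_q^*$ exponentially~\cite{callier}. Both properties hold here, because the LaSalle argument of Appendix~A also applies with $v=0$. The last integral is therefore at least $\tau\operatorname{tr}(\Sigma_q^\top X_q^*\Sigma_q)-O(1)$. Summing over the intervals proves the claim.\hfill$\square$

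\end{document}
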